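# Finding a Rare Good Arm: The Exact Price of Not Knowing the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir contains infinitely many arms. A fraction $\alpha$ of them have a mean that exceeds the mean of the others by $\Delta$ standard deviations. With known parameters, one of these arms can be found in order $1/(\alpha\Delta^2)$ pulls. Existing methods for unknown parameters lose logarithmic factors. We prove that exactly one logarithm is necessary, and we determine its constant. For Gaussian arms and for coins, the minimax expected number of pulls at risk $\delta$ is asymptotically $(1-\delta)\ln(1/r)/(\sqrt{2\pi e}\,r)$, where $r=\alpha\Delta^2$. The lower bound follows from a non-asymptotic Kraft-type inequality, which limits the total efficiency of a strategy over all gaps. The matching strategy keeps an arm while its average stays one standard error above the baseline. We also obtain the limiting minimax error under a fixed budget, and the exact asymptotic power of adaptive sensing against signals of unknown sparsity.

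## 1 Introduction

We study the search for a rare good item when each evaluation is noisy. A learner has access to an unlimited supply of arms. Most are *light*, and a fraction $\alpha$ are *heavy*, with a mean larger by $\Delta$ standard deviations. At each step the learner pulls an arm that it has already seen, or a fresh one. Its goal is to return a heavy arm. This task is known as the most biased coin problem [4] and as quickest search over many populations [10, 13]. It is the simplest form of a choice that arises in hyperparameter tuning and crowdsourcing: whether to evaluate many candidates briefly or a few at length.

When the parameters are known, the Bayes optimal strategy runs a sequential probability ratio test on one arm after another [4, 10]. At fixed risk its cost has order $1/r$, where $r=\alpha\Delta^2$ [7, 13]. The test must be tuned to $\Delta$, however. Jamieson, Haas and Recht [7] gave a strategy that needs no knowledge of the parameters. Its guarantee exceeds their lower bound of order $1/r$ by a factor of at least $\ln(1/r)\ln\ln(1/r)$. For a fixed budget $n$, de Heide, Cheshire, Ménard and Carpentier [5] obtained an error exponent of order $nr/\ln n$ without knowledge of the parameters, while their lower bound allows an exponent of order $nr$. Similar logarithms appear in the analyses of Hyperband [11] and of other bracketing methods [9, 17]. These results leave open whether the logarithms are necessary.

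The same question arises in adaptive sensing. Castro [3] showed that detecting a sparse vector of norm $\rho$ in dimension $K$ requires order $K/\rho^2$ measurements. For the closely related task of comparing two experts, Saad, Verzelen and Carpentier [15] reach this rate up to polylogarithmic factors without knowing the sparsity.

Logarithmic prices of adaptation are known in other models. Luby, Sinclair and Zuckerman [12] proved one for restarting a Las Vegas algorithm, where an unfinished run reveals nothing except that it has not finished. In our problem every observation helps to decide whether a run should continue, and the lower bound must cover all uses of this information. Carpentier and Locatelli [2] proved a logarithmic price for fixed-budget identification of the best of finitely many arms. Gong and Sellke [6] obtained sharp small-error asymptotics for infinitely many arms, for a different objective defined by a quantile of the reservoir.

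Our first contribution is an inequality satisfied by every strategy. Its efficiency at gap $\Delta$, integrated against $d\Delta/\Delta$, is at most

$$c_\star=\sqrt{2\pi e}\approx 4.13 .$$

This shows that one logarithm is unavoidable in both [5] and [7]. The proof compares a mixture of likelihood ratios, in the tradition of Robbins and Siegmund [14], with an explicit potential.

Our second contribution is a strategy that attains $c_\star$ asymptotically, without knowing $\alpha$, $\Delta$ or the mean of the light arms. It uses the boundary $\sqrt t$, whose critical role for first passage times goes back to Breiman [1] and Shepp [16]. Like Hyperband and Successive Halving [8], it spreads its effort over logarithmically many run lengths.

Our third contribution is the resulting exact asymptotics for the fixed-confidence problem and for adaptive signal detection.

Section 2 defines the model. Section 3 gives the lower bounds, and Section 4 gives the matching strategy. Section 5 treats fixed confidence and detection. Complete proofs are in the appendices.

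## 2 Setup

Each fresh arm is independently heavy with probability $\alpha\in(0,1/2]$, and light otherwise. Light arms have mean $\theta$. Heavy arms have mean $\theta+\sigma\Delta$, with $\Delta>0$. Given the type of an arm, its pulls are independent. We treat two models:

- **Gaussian arms.** Observations have variance one, and $\sigma=1$.
- **Coins.** Observations are Bernoulli, $\theta\in(0,1)$, and $\sigma^2=\theta(1-\theta)$.

A strategy chooses its pulls adaptively, possibly at random, and returns an arm. We write $\mathrm{err}(\alpha,\Delta)$ for the probability that this arm is light. A strategy has *budget* $n$ if it makes at most $n$ pulls. It is *$\delta$-correct* if $\mathrm{err}\le\delta$ on every instance. In that case we are interested in its expected number of pulls $\mathbb E[T]$.

The *energy* of an instance is $\alpha\min(\Delta,1)^2$. We let $\mathcal I(r)$ be the set of pairs $(\alpha,\Delta)$ with energy at least $r$. The baseline $\theta$ is fixed in all asymptotic statements. Our lower bounds allow the strategy to know $\theta$ and $r$. Our strategies for this model know neither.

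**Notation.** Under $\mathbb P_u$, the process $X$ is a Brownian motion with drift $u$, unit variance and $X_0=0$. Both models can be simulated from $X$.

For a Gaussian pull, return $\theta$ plus the increment of $X$ over one unit of time. For a coin flip, run $X$ until it has moved up by $h_+=\sqrt{(1-\theta)/\theta}$ or down by $h_-=1/h_+$, and return $1$ in the first case. This happens with probability

$$\frac{1-e^{-2uh_-}}{1-e^{-2u(h_-+h_+)}}=\theta+\sigma u+O(u^2).$$

In both models, drift $0$ gives a light arm whose pulls take expected time one. Drift $u>0$ gives a heavy arm, whose gap we denote by $\Delta(u)$. Thus $\Delta(u)=u$ for Gaussian arms, and $\Delta(u)=u+O(u^2)$ for coins.

## 3 Lower Bounds

A Gaussian pull carries information $u^2/2$ about a gap $u$, and a fraction $\alpha$ of the arms are heavy. It is therefore natural to measure the error exponent in units of $n\alpha u^2/2$. The following result shows that the efficiencies at different gaps share a fixed total, as codeword weights do in Kraft's inequality.

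**Theorem 1.** *For every strategy with budget $n$, there is a measurable function $\mathrm{eff}:(0,\infty)\to[0,\infty)$ with*

$$\int_0^\infty \mathrm{eff}(u)\,\frac{du}{u}\le c_\star \tag{1}$$

*such that, for all $u>0$ and $\alpha\in(0,1/2]$,*

$$\mathrm{err}(\alpha,\Delta(u))\ge(1-250\alpha)\exp\Big(-\big(\mathrm{eff}(u)+500\alpha\big)\frac{n\alpha u^2}{2}\Big).$$

The instances of energy $r$ include gaps from order $\sqrt r$ up to $1$. This range has logarithmic length about $\frac12\ln(1/r)$, so the efficiency must be small somewhere in it.

**Corollary 2.** *There are numbers $\varepsilon_r\to0$ as $r\to0$, and for each small $r$ a prior on the instances of energy $r$, with the following property. For every $n$, every strategy with budget $n$ has average error at least*

$$(1-\varepsilon_r)\exp\Big(-(1+\varepsilon_r)\frac{c_\star\, n r}{\ln(1/r)}\Big).$$

The corollary holds for all $n$, including budgets at which the error is very small. Taking $r=n^{-1/2}$ shows that the factor $\ln n$ in the exponent of [5] cannot be removed. Both results are proved in Appendix A.

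**Proof sketch.** Run the strategy on a reservoir with no heavy arms. When $\alpha$ is small, its progress against gap $u$ is governed by the expected excess of the arms' likelihood ratios over a constant level. We integrate this excess against $u^{-3}du$. The result is bounded by a potential whose drift is at most $c_\star/2$ per unit of sampling time. The drift equals $c_\star/2$ exactly when $|X_t|>\sqrt t$, which indicates where a matching strategy should spend its pulls.

## 4 One-Sigma Search

Assume first that observations are standardized, so that the baseline is $0$ and the variance there is $1$. Fix $B>1$. A *run of scale $s\ge1$* pulls one fresh arm repeatedly. With $S_t$ the sum of its first $t$ observations, the run ends at the first integer $t\ge s$ such that

$$\frac{S_t}{\sqrt t}\le\max\Big\{1,\Big(\frac t{Bs}\Big)^{1/4}\Big\}. \tag{2}$$

Between times $s$ and $Bs$, the arm is kept while its average is more than one standard error above the baseline. After that the threshold rises, which gives runs on light arms a finite expected length. A run may be infinite, but only on an arm with positive mean.

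The Brownian version of a run of scale one ends at

$$\tau_B=\inf\big\{t\ge1: X_t\le\sqrt t\,\max\{1,(t/B)^{1/4}\}\big\}.$$

Define

$$T_B=\mathbb E_0[\tau_B],\qquad p_B(u)=\mathbb P_u(\tau_B=\infty),\qquad I_B=\int_0^\infty p_B(u)\,u^{-3}\,du .$$

Repeated runs find a heavy arm at a rate of about $\alpha p_B(u)/T_B$. The quantity that corresponds to the integral in (1) is therefore $2I_B/T_B$.

**Lemma 3.** *We have $T_B<\infty$, and $p_B(u)>0$ for all $u>0$. Moreover, $\liminf_{B\to\infty}2I_B/T_B\ge c_\star$.*

The proof is in Appendix B. The shape of the boundary matters for the constant. A linear boundary $\beta t-h$, as used by a probability ratio test, has expected cost $h/\beta$ under $\mathbb P_0$ and is never hit with probability at most $2h(u-\beta)^+$ under $\mathbb P_u$. The corresponding ratio is at most $2$, which is less than half of $c_\star$.

We now randomize the scale. Fix a range of gaps $0<a<b\le1$ and a continuous function $w:[0,1]\to(0,\infty)$ with $\int_0^1w=1$. The main case is $w\equiv1$. Set

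$$\ell=\ln\frac{b^2}{a^2},\qquad s_-=\frac{\ell^{1/4}}{b^2},\qquad s_+=\frac{\ell^{1/4}}{a^2}.$$

Let $\pi$ be the measure on $[s_-,s_+]$ with density $s^{-2}w\big(\ln(s/s_-)/\ell\big)$, plus an atom of mass $\sqrt\ell/s_-$ at $s_-$. Write $|\pi|$ for its total mass.

> **One-Sigma Search.** Draw $s$ from $\pi/|\pi|$ and perform a run of scale $s$. If the run ends, repeat.

The analysis applies to reservoirs with arbitrary means. Call an arm of mean $\mu$ *$\kappa$-regular* if its centered observations are sub-Gaussian with variance proxy $\kappa^2$, and their variance is within $\kappa|\mu|$ of $1$.

**Proposition 4.** *For every $\eta\in(0,1)$ there is $B$ such that the following holds for all fixed $\kappa$ and $w$. Let $a,b$ depend on $n$, with $\ell\to\infty$ and $s_+=o(n)$. For a reservoir of $\kappa$-regular arms, let $\mu$ be the mean of a fresh arm, let $\bar\mu=\min(\mu,b)$, and put*

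$$R=\mathbb E\Big[\bar\mu^2\,w\Big(\frac{\ln(b^2/\bar\mu^2)}{\ell}\Big);\ \mu\ge a\Big].$$

*Then, uniformly over such reservoirs,*

$$\mathbb P(\text{no infinite run begins within $n$ pulls})\le\exp\Big(-(1-\eta)\frac{c_\star nR}{\ell}\Big)+o(1).$$

The baseline can be estimated with $o(n)$ additional pulls. This gives the following result in the model of Section 2. Put

$$x_n(\Delta)=\min\Big\{1,\ \frac{\ln\big(1/\min(\Delta,1)^2\big)}{\ln n}\Big\}.$$

**Theorem 5.** *For every $\eta\in(0,1)$ and every $w$ as above, there are strategies with budget $n$, using no knowledge of $(\theta,\alpha,\Delta)$, such that uniformly in $(\alpha,\Delta)$,*

$$\mathrm{err}(\alpha,\Delta)\le\exp\Big(-(1-\eta)\,c_\star\,w(x_n(\Delta))\,\frac{n\alpha\min(\Delta,1)^2}{\ln n}\Big)+o(1).$$

Proposition 4 and Theorem 5 are proved in Appendix C. Up to the factor $1-\eta$, the efficiency in Theorem 5 is $2c_\star w(x_n(\Delta))/\ln n$. Its integral against $d\Delta/\Delta$ over $[n^{-1/2},1]$ is $c_\star$. Hence the total allowed by (1) can be divided among the gaps according to any such $w$.

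Taking $w\equiv1$ and using Corollary 2, we obtain for every $\lambda>0$

$$\lim_{n\to\infty}\ \inf_{\text{budget } n}\ \sup_{\mathcal I(\lambda\ln n/n)}\mathrm{err}(\alpha,\Delta)=\exp\big(-\sqrt{2\pi e}\,\lambda\big).$$

## 5 Fixed Confidence and Signal Detection

### 5.1 The Most Biased Coin Problem

Let

$$N(r)=\frac{\ln(1/r)}{\sqrt{2\pi e}\;r}.$$

**Theorem 6.** *Fix $\delta\in(0,1)$.*

*(i) As $r\to0$, every $\delta$-correct strategy, even one tuned to $\theta$ and $r$, satisfies*

$$\sup_{\mathcal I(r)}\mathbb E[T]\ge(1-\delta-o(1))\,N(r).$$

*(ii) For every $\eta>0$ there is a single $\delta$-correct strategy, using no knowledge of $(\theta,\alpha,\Delta)$, such that for all small enough $r$,*

$$\sup_{\mathcal I(r)}\mathbb E[T]\le(1-\delta+\eta)\,N(r).$$

The proof is in Appendix D. Compared with [7], the theorem raises the worst-case lower bound by a logarithm, removes the iterated logarithm from the upper bound, and makes the constants agree.

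### 5.2 Adaptive Sensing with Unknown Sparsity

Let $\vartheta\in\mathbb R^K$ be unknown. A measurement selects a coordinate $i$, adaptively, and returns $\vartheta_i$ plus independent standard Gaussian noise. We test $\vartheta=0$ against $\|\vartheta\|_2\ge\rho$ using $n$ measurements.

**Theorem 7.** *Let $K\to\infty$, with $\rho=\rho_K\in(0,1]$ and $n\rho^2/(K\ln K)\to\lambda\in(0,\infty)$. Every sequence of tests whose type I error tends to zero satisfies*

$$\liminf_{K\to\infty}\ \sup_{\|\vartheta\|_2\ge\rho}\mathbb P_\vartheta(\text{accept})\ge\exp\big(-\sqrt{2\pi e}\,\lambda/2\big).$$

*There is such a sequence of tests whose worst-case type II error converges to this value.*

The proof is in Appendix E. Detection at unknown sparsity thus costs order $K\ln K/\rho^2$. The factor $1/2$ in the exponent reflects the unknown sign of the signal.

## 6 Discussion

We have determined the price of not knowing the gap in the search for a rare good arm. One potential gives the lower bound, identifies the boundary to use, and shows that this boundary attains the constant.

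Our upper bounds are asymptotic and come with no rate of convergence. The additive $o(1)$ in Theorem 5 also means that the constant is shown to be attainable only when $nr/\ln n$ stays bounded, although Corollary 2 holds for every budget. It would be interesting to attain it at very small error probabilities. Another question is whether the random scale can be dropped, so that the rule $S_t>\sqrt t$ alone, or Successive Halving with a slow elimination rate, has the optimal constant.

## References

[1] L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

[2] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[3] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

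[4] K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

[5] R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.

[6] E. X.-Y. Gong and M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. *NeurIPS*, 2023.

[7] K. Jamieson, D. Haas and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

[8] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[9] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.

[10] L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. *IEEE Transactions on Information Theory*, 2011.

[11] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.

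[12] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

[13] M. Malloy, G. Tang and R. Nowak. The sample complexity of search over multiple populations. *IEEE Transactions on Information Theory*, 2013.

[14] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 1970.

[15] E. M. Saad, N. Verzelen and A. Carpentier. Active ranking of experts based on their performances in many tasks. *ICML*, 2023.

[16] L. A. Shepp. A first passage problem for the Wiener process. *Annals of Mathematical Statistics*, 1967.

[17] Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. *ICML*, 2023.

## A Proofs for the Lower Bounds

In the appendices, $\gamma=c_\star/2\approx2.07$ and $M=250$.

### A.1 The Potential

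Let $v$ be the even function that vanishes on $[-1,1]$ and satisfies

$$v(z)=\gamma(z-1)^2+\sqrt{2\pi}\int_1^z\frac{(z-x)^2}{2}e^{x^2/2}\,dx\qquad(z>1).$$

Put $V(t,x)=t\,v(x/\sqrt t)$ for $t>0$, and $V(0,0)=0$. On $(1,\infty)$ we have $v'''(z)=\sqrt{2\pi}e^{z^2/2}$. Three applications of l'Hôpital's rule give

$$v(z)\sim\sqrt{2\pi}\,z^{-3}e^{z^2/2}\qquad(z\to\infty). \tag{3}$$

**Lemma 8.** *Under $\mathbb P_0$, for every $\epsilon>0$, the process*

$$V(t,X_t)-\gamma\int_\epsilon^t\mathbf 1\{|X_s|>\sqrt s\}\,ds,\qquad t\ge\epsilon,$$

*is a local martingale. Moreover, $\mathbb E_0V(\tau,X_\tau)\le\gamma\,\mathbb E_0\tau$ for every finite stopping time $\tau$ of a filtration in which $X$ is a Brownian motion.*

*Proof.* The function $v$ is $C^1$ with locally Lipschitz derivative, so Itô's formula applies to $Z_t=X_t/\sqrt t$. The drift of $tv(Z_t)$ is $G(Z_t)$, where

$$G(z)=v(z)-\tfrac12zv'(z)+\tfrac12v''(z).$$

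Clearly $G=0$ on $(-1,1)$. On $(1,\infty)$ we have

$$G''=\tfrac12(v''''-zv''')=0,\qquad G(1+)=\gamma,\qquad G'(1+)=-\gamma+\tfrac12\sqrt{2\pi e}=0 .$$

Hence $G=\gamma$ outside $[-1,1]$, which proves the first claim.

Since $V\ge0$, localization and Fatou's lemma give

$$\mathbb E_0V(\tau\vee\epsilon,X_{\tau\vee\epsilon})\le\epsilon\,\mathbb E_0v(X_1)+\gamma\,\mathbb E_0\tau .$$

By (3), $\mathbb E_0v(X_1)<\infty$. Let $\epsilon\to0$ and apply Fatou's lemma again. ∎

**Lemma 9.** *For all $t>0$ and $x\in\mathbb R$,*

$$\int_{\mathbb R}\big(e^{ux-u^2t/2}-M\big)^+|u|^{-3}\,du\le V(t,x).$$

*Proof.* By scaling and symmetry we may take $t=1$ and $x=z\ge0$. Negative $u$ contribute nothing. If $z\le1$ the integrand vanishes, because $e^{uz-u^2/2}\le\sqrt e$.

Let $d=z-1>0$ and $f(u)=e^{u-u^2/2}$. Taylor's formula in $z$ around $1$ gives $e^{uz-u^2/2}=P(u)+Q(u)$, where

$$P(u)=f(u)\Big(1+ud+\frac{u^2d^2}2\Big),\qquad Q(u)=u^3\int_1^z\frac{(z-y)^2}2e^{uy-u^2/2}\,dy .$$

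For $u>0$ we have $Q\ge0$, so $(P+Q-M)^+\le Q+(P-M)^+$. We integrate the two terms separately.

*The term $Q$.* For $y\ge1$, the standard lower bound on Mills' ratio gives

$$\int_{-\infty}^0e^{uy-u^2/2}\,du\ge\frac y{1+y^2}\ge\frac1{1+y}.$$

The integral over all of $\mathbb R$ is $\sqrt{2\pi}e^{y^2/2}$. Therefore

$$\int_0^\infty Q(u)u^{-3}\,du\le v(z)-\gamma d^2-\int_0^d\frac{(d-y)^2}{2(2+y)}\,dy .$$

The last integral is nonnegative. Since $(d-y)^2\ge d^2-2dy$, it is also at least $\frac{d^2}2\ln(d/2)-d^2$. As $2e^2<15$, we obtain

$$\int_0^\infty Q(u)u^{-3}\,du\le v(z)-\gamma d^2-\frac{d^2}2\ln^+\frac d{15}. \tag{4}$$

*The term $P$.* If $ud\le15$, then $P(u)\le128.5\sqrt e<M$. Otherwise $(P-M)^+\le f(u)(ud+u^2d^2/2)$. We use the facts $f\le\sqrt e$, $f(u)\le1+u$ and $\int_1^\infty f=\gamma$. They give

$$\int_0^\infty(P-M)^+u^{-3}\,du\le\frac{\sqrt e\,d^2}{15}+\frac{d^2}2\Big(\ln^+\frac d{15}+1+\gamma\Big). \tag{5}$$

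Add (4) and (5). The logarithms cancel, and $\sqrt e/15+(1+\gamma)/2<\gamma$. ∎

### A.2 Proof of Theorem 1

The strategy involves at most $n+1$ arms, counting the one it returns. Simulate them from independent Brownian motions $X^i$ as in Section 2. Let $t_i$ be the total Brownian time used on arm $i$. We write $\mathbb E_0$ for expectation when all drifts are zero.

Each pull takes conditional expected time one, so $\sum_i\mathbb E_0t_i\le n$. Each $t_i$ is a stopping time for the filtration of $X^i$, enlarged by the other motions and by the randomness of the strategy. Put

$$L_i(u)=\exp\big(uX^i_{t_i}-u^2t_i/2\big).$$

Every pull takes finite time under every drift. By the chain rule over the pulls, giving drift $u$ to a set $H$ of arms has likelihood ratio $\prod_{i\in H}L_i(u)$ on the paths used. In particular $\mathbb E_0L_i(u)=1$. Wald's identity gives $\mathbb E_0\ln L_i(u)=-u^2\mathbb E_0t_i/2$.

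For $u\ne0$ define

$$\mathrm{eff}(u)=\frac2{nu^2}\sum_i\mathbb E_0\big(L_i(u)-M\big)^+ .$$

Tonelli's theorem and Lemmas 8 and 9 give

$$\int_{\mathbb R}\mathrm{eff}(u)\frac{du}{|u|}\le\frac2n\sum_i\mathbb E_0V(t_i,X^i_{t_i})\le2\gamma=c_\star . \tag{6}$$

This implies (1).

Now fix $u$ and $\alpha$. Let $\bar L_i=\min(L_i(u),M)$ and

$$Y=\sum_i\ln(1-\alpha+\alpha\bar L_i).$$

For $y>0$ we have $(y-1)^2\le2\max(1,y)(y-1-\ln y)$, and $y-1-\ln y$ increases on $[1,\infty)$. Hence

$$\mathbb E_0(\bar L_i-1)^2\le2M\,\mathbb E_0[L_i-1-\ln L_i]=Mu^2\,\mathbb E_0t_i .$$

Also $\mathbb E_0[\bar L_i-1]=-\mathbb E_0(L_i-M)^+$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we get

$$\mathbb E_0Y\ge-\big(\mathrm{eff}(u)+2M\alpha\big)\frac{n\alpha u^2}2 . \tag{7}$$

Let $J$ be the returned arm. Summing over all sets of heavy arms that exclude $J$ gives

$$\mathrm{err}(\alpha,\Delta(u))=\mathbb E_0\Big[(1-\alpha)\prod_{i\ne J}(1-\alpha+\alpha L_i)\Big]\ge\frac{1-\alpha}{1-\alpha+\alpha M}\,\mathbb E_0e^Y .$$

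The prefactor is at least $1-\alpha M$. Jensen's inequality and (7) complete the proof. ∎

### A.3 Proof of Corollary 2

Let $\Lambda=\ln(1/r)$. Draw $u$ with density proportional to $1/u$ on $[\sqrt r\,\Lambda,\ 1/\Lambda]$, and take $\alpha=r/\Delta(u)^2$. For small $r$ this instance has energy $r$. Uniformly in $u$, we have $\alpha u^2=(1+o(1))r$ and $\alpha=O(\Lambda^{-2})$.

The interval has logarithmic length $(\frac12-o(1))\Lambda$. By (1), the prior mean of $\mathrm{eff}(u)+500\alpha$ is at most $(2c_\star+o(1))/\Lambda$. These error terms depend neither on $n$ nor on the strategy. Average the bound of Theorem 1 over $u$ and apply Jensen's inequality. ∎

## B The One-Sigma Boundary Attains the Constant (Lemma 3)

Let $\xi=\inf\{t\ge1:X_t\le\sqrt t\}$, so that $\tau_B\wedge B=\xi\wedge B$. Put

$$m_B=\mathbb E_0[\xi\wedge B],\qquad Z=X_B/\sqrt B,\qquad h=\mathbb E_0[X_1^2-1;\,X_1>1]\in(0,1).$$

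**Step 1: survival up to time $B$.** On $\{X_1>1\}$ we have $X_\xi^2=\xi$. If $\mathbb E_0\xi$ were finite, Wald's second identity, applied from time $1$, would give $h=0$. Hence $m_B\to\infty$.

Optional stopping of $X_t^2-t$ at $\xi\wedge B$ gives

$$B\,\mathbb E_0[Z^2-1;\ \xi>B]=h .$$

On $[0,B]$, the process $X_t$ equals $tX_B/B$ plus an independent bridge. So $\mathbb P_0(\xi>B\mid Z=z)$ is nondecreasing in $z$, and it vanishes for $z\le1$. Two nondecreasing functions of one random variable are nonnegatively correlated. Applying this under the law of $Z$ given $Z>1$ yields

$$\mathbb E_0[Z^2-1;\ \xi>B]\ge\frac{h\,\mathbb P_0(\xi>B)}{\mathbb P_0(Z>1)}.$$

Consequently

$$B\,\mathbb P_0(\xi>B)\le1,\qquad B\,\mathbb E_0[Z^2;\ \xi>B]\le2 . \tag{8}$$

**Step 2: the cost.** After time $B$, the process $X_{Bt}/\sqrt B$ starts from $Z$ at $t=1$ and faces the boundary $t^{3/4}$. Condition on $\xi>B$ and $Z=z>1$. The probability that $\tau_B>Bt$ is at most $e^{-\sqrt t/8}$ once $t^{3/4}\ge2z$. The expected remaining time is therefore at most $CBz^2$, for an absolute constant $C$. By (8),

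$$T_B\le m_B+2C . \tag{9}$$

**Step 3: the potential at time $B$.** Condition on $X_1=x>1$. By Lemma 8, the process $V(t\wedge\xi,X_{t\wedge\xi})-\gamma(t\wedge\xi)$ is a local martingale on $[1,B]$. By (3), on this interval $V(t,X_t)$ is at most a constant multiple of

$$\sqrt{2\pi/t}\;e^{X_t^2/(2t)}=\int_{\mathbb R}e^{uX_t-u^2t/2}\,du .$$

Given $X_1$, this process is a true martingale by Tonelli's theorem. Its values at stopping times in $[1,B]$ are uniformly integrable, so the local martingale is a true martingale as well. Since $V\ge0$ and $V(\xi,X_\xi)=0$, integrating over $x>1$ gives

$$B\,\mathbb E_0[v(Z);\ \xi>B]\ge\gamma(m_B-1). \tag{10}$$

**Step 4: infinite runs.** Let $q(z,y)$ be the probability that a Brownian motion with drift $y$, started from $z$ at time $1$, stays above $t^{3/4}$ forever. A change of measure at time $B$ gives, with $y=u\sqrt B$,

$$p_B(u)=\mathbb E_0\big[e^{yZ-y^2/2}q(Z,y);\ \xi>B\big].$$

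For each $y>0$ we have $q(z,y)\to1$ as $z\to\infty$, so $p_B(u)>0$. Integrating in $u$ gives

$$I_B=B\,\mathbb E_0[\tilde v(Z);\ \xi>B],\qquad\text{where}\quad\tilde v(z)=\int_0^\infty e^{yz-y^2/2}q(z,y)\,y^{-3}\,dy .$$

Since $t^{3/4}\le t$ for $t\ge1$, we have $q(z,y)\ge1-e^{-2(z-1)(y-1)}$ for $y,z>1$. Substituting $y=z+y'$ and applying Fatou's lemma gives

$$\liminf_{z\to\infty}z^3e^{-z^2/2}\,\tilde v(z)\ge\sqrt{2\pi}.$$

By (3), for every $\eta\in(0,1)$ there is $C_\eta$ such that $\tilde v\ge(1-\eta)v-C_\eta$ on $[1,\infty)$. This constant does not depend on $B$. From (8) and (10),

$$I_B\ge(1-\eta)\gamma(m_B-1)-C_\eta .$$

Divide by (9), let $B\to\infty$, and then let $\eta\to0$. ∎

## C Analysis of One-Sigma Search

### C.1 A Single Run

For a $\kappa$-regular arm $F$ of mean $\mu$, let $\tau$ be the length of a run of scale $s$. Write

$$p(F,s)=\mathbb P(\tau=\infty),\qquad c(F,s)=\frac1s\,\mathbb E[\tau;\ \tau<\infty].$$

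**Lemma 10.** *There is $C=C(B,\kappa)$ such that $\mathbb E[\tau^2;\tau<\infty]\le Cs^2$ for all such $F$ and all $s\ge1$. Moreover, along any sequence of pairs $(F,s)$ with $s\to\infty$:*

1. *If $\mu\sqrt s\to u\in\mathbb R$, then $p(F,s)\to p_B(u)$. If $u=0$, then also $c(F,s)\to T_B$.*
2. *If $\mu\sqrt s\to+\infty$, then $p(F,s)\to1$ and $c(F,s)\to0$.*
3. *If $\mu\sqrt s\to-\infty$, then $c(F,s)\to1$.*

*Proof.* Let $\hat\mu_t=S_t/t$. The maximal inequality for exponential supermartingales gives, for every integer $k\ge1$,

$$\mathbb P\Big(\sup_{t\ge k}|\hat\mu_t-\mu|\ge x\Big)\le2e^{-kx^2/(2\kappa^2)} . \tag{11}$$

Rule (2) compares $\hat\mu_t$ with a decreasing threshold, which equals $(Bst)^{-1/4}$ for $t\ge Bs$.

Suppose $k\ge Bs$ and $2k<\tau<\infty$. Then $\hat\mu_k>(Bsk)^{-1/4}$ and $\hat\mu_\tau\le(2Bsk)^{-1/4}$. Whatever the value of $\mu$, one of these two averages differs from it by at least $(Bsk)^{-1/4}/13$. So

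$$\mathbb P(2k<\tau<\infty)\le2\exp\Big(-\frac{\sqrt{k/(Bs)}}{338\,\kappa^2}\Big). \tag{12}$$

This proves the moment bound. The same argument gives (12) for $\tau_B$ under every $\mathbb P_u$, with $s=\kappa=1$.

In case 1 we have $\mu\to0$, so the variance tends to $1$. The sub-Gaussian bound gives Lindeberg's condition. By the invariance principle for triangular arrays, $S_{\lfloor st\rfloor}/\sqrt s$ converges in law, locally uniformly in $t$, to $X$ under $\mathbb P_u$.

The boundary is locally Lipschitz. On $\{\tau_B<\infty\}$, the path $X$ is therefore almost surely strictly below it at times arbitrarily soon after $\tau_B$. It follows that $\tau/s$ converges in law to $\tau_B$ in $[1,\infty]$. Together with the uniform bound (12), this gives convergence of both $\mathbb P(\tau=\infty)$ and $\mathbb E[\tau/s;\tau<\infty]$.

In case 2, the threshold for $\hat\mu_t$ is at most $s^{-1/2}$, so (11) gives $\mathbb P(\tau<\infty)\to0$. In case 3, (11) gives $\mathbb P(\tau=\lceil s\rceil)\to1$. In both cases the limit of $c(F,s)$ follows from the moment bound and the Cauchy–Schwarz inequality. ∎

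### C.2 Proof of Proposition 4

Let $\epsilon=\eta/3$. By Lemma 3, choose $B$ with $2I_B\ge(1-\epsilon)c_\star T_B$. Note that $s_-\to\infty$ and $\int s\,\pi(ds)=\ell+\sqrt\ell$.

**Time spent on finite runs.** We claim that, uniformly over $\kappa$-regular arms $F$,

$$\int s\,c(F,s)\,\pi(ds)\le(T_B+o(1))\,\ell . \tag{13}$$

The function $c$ is bounded by Lemma 10. The atom contributes $O(\sqrt\ell)$. The scales with $1/\ell\le|\mu|\sqrt s\le\ell$ contribute $O(\ln\ell)$. At all other scales, Lemma 10 and $T_B\ge1$ give $c(F,s)\le T_B+o(1)$. This bound is uniform because the lemma applies to every sequence. This proves (13).

**Probability of an infinite run.** Put $x=\ln(b^2/\bar\mu^2)/\ell$. We claim that, uniformly over $\kappa$-regular arms with $\mu\ge a$,

$$\int p(F,s)\,\pi(ds)\ge(1-\epsilon-o(1))\,c_\star T_B\,\bar\mu^2w(x). \tag{14}$$

It suffices to consider a sequence of arms along which $\mu\sqrt{s_-}\to u_0\in[0,\infty]$.

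If $u_0>0$, Lemmas 3 and 10 show that $p(F,s_-)$ has a positive limit. The atom alone then contributes $\ell^{1/4}b^2p(F,s_-)$, which eventually exceeds the right side of (14).

If $u_0=0$, then $\mu\to0$ and eventually $\bar\mu=\mu$. Substituting $s=u^2/\mu^2$, the continuous part of $\pi$ contributes

$$2\mu^2\int_{\mu\sqrt{s_-}}^{\mu\sqrt{s_+}}p\Big(F,\frac{u^2}{\mu^2}\Big)\,w\Big(x+\frac{\ln(u^2/\ell^{1/4})}{\ell}\Big)\,\frac{du}{u^3}.$$

The lower limit of integration tends to $0$, and the upper limit is at least $\ell^{1/8}$. The function $w$ is uniformly continuous and bounded away from zero. Divide by $\mu^2w(x)$ and apply Lemma 10 and Fatou's lemma. The limit inferior is at least $2I_B$, which proves (14).

**Conclusion.** Generate an i.i.d. sequence of runs. The search follows this sequence up to its first infinite run. Consider the first

$$m=\Big\lfloor\frac{(1-\epsilon)\,n|\pi|}{T_B\,\ell}\Big\rfloor$$

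runs. We have $m\to\infty$, since $|\pi|\ge\sqrt\ell/s_-=\sqrt\ell\,e^\ell/s_+$.

By (13), the total length of the finite runs among these has mean at most $(1-\epsilon+o(1))n$. By Lemma 10, its variance is at most

$$\frac{mC}{|\pi|}\int s^2\,\pi(ds)=O(ns_+)=o(n^2).$$

This total length is thus less than $n$ with probability $1-o(1)$.

By (14), each run is infinite with probability at least $(1-\epsilon-o(1))c_\star T_BR/|\pi|$. The probability that all $m$ runs are finite is therefore at most

$$\exp\Big(-\big((1-\epsilon)^2-o(1)\big)\frac{c_\star nR}\ell\Big).$$

Since $(1-\epsilon)^2>1-\eta$, the proposition follows. ∎

### C.3 Proof of Theorem 5

Let $L=\ln n$, $a=L^{1/4}/\sqrt n$ and $b=1$. For large $n$, the strategy has three phases.

1. Pull $\lceil nL^{-1/4}\rceil$ fresh arms once each. Let $\hat\theta$ be the average observation plus $a$. Put $\hat\sigma=1$ for Gaussian arms and $\hat\sigma^2=\hat\theta(1-\hat\theta)$ for coins. If the latter is not positive, use $\hat\sigma=1$.
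2. Run One-Sigma Search on the observations, centered by $\hat\theta$ and divided by $\hat\sigma$. Use all pulls that the other two phases leave available. The last arm pulled is the *candidate*.
3. Pull the candidate and $\lceil L^{1/4}\rceil$ fresh arms $\lceil nL^{-1/2}\rceil$ times each. Return the arm with the largest average in this phase.

Phases 1 and 3 use $o(n)$ pulls. We have $\ell\sim L$ and $s_+=o(n)$.

Take any sequence of instances, and let $r$ denote their energy. Along a subsequence on which $nr/L\to0$, the claimed bound tends to $1$ and there is nothing to prove. So we may assume $nr/L\ge\lambda>0$. Then $\min(\Delta,1)^2\ge\lambda L/n$, and hence $a=o(\min(\Delta,1))$.

By Chebyshev's inequality and a union bound, all averages in Phase 3 are within $\sigma\Delta/3$ of their means with probability $1-O(L^{-1/4})$. It therefore suffices that one of the arms in Phase 3 is heavy. If $\alpha\ge L^{-1/8}$, one of the fresh arms is heavy with probability $1-o(1)$.

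Suppose instead that $\alpha<L^{-1/8}$. By Markov's inequality, the fraction of heavy arms in Phase 1 is at most $L^{-1/16}$ with probability $1-o(1)$. Given the types of these arms, the average has variance at most $L^{1/4}/n=o(a^2)$. So with probability $1-o(1)$,

$$0\le\hat\theta-\theta\le2a+L^{-1/16}\sigma\Delta=o(\Delta).$$

Condition on such a value of $\hat\theta$. Then $\hat\sigma\to\sigma$, where for coins we use $\sigma\Delta\le1$. After standardization, light arms have nonpositive mean, and heavy arms have mean $(1+o(1))\Delta\ge a$.

The standardized arms are $\kappa$-regular for a fixed $\kappa$. This is clear for Gaussian arms. For coins it follows from Hoeffding's lemma and the inequality $|p(1-p)-\hat\theta(1-\hat\theta)|\le|p-\hat\theta|$.

Runs on light arms end almost surely. So the candidate is heavy whenever an infinite run begins in Phase 2. Proposition 4 applies with $R=(1+o(1))\,r\,w(x_n(\Delta))$. Using it with $\eta/2$ in place of $\eta$ proves the theorem. ∎

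## D Fixed Confidence (Theorem 6)

Write $N=N(r)$. Every instance in $\mathcal I(r)$ has $\Delta\ge\sqrt r$.

**Lower bound.** Suppose a $\delta$-correct strategy has expected cost at most $t<\infty$ on $\mathcal I(r)$. Run it repeatedly on fresh arms. After each attempt, pull the returned arm $\lceil\sqrt{\ln(1/r)}/r\rceil=o(N)$ more times. Stop and return that arm if the average of these pulls exceeds $\theta+\sigma\sqrt r/2$.

By Chebyshev's inequality, this check errs with probability $o(1)$, uniformly on $\mathcal I(r)$. So each attempt stops with probability at least $1-\delta-o(1)$, and the new strategy has error $o(1)$. By Wald's identity, its cost $T'$ satisfies

$$\mathbb E[T']\le\frac{t+o(N)}{1-\delta-o(1)} .$$

Interrupt the new strategy after $n$ pulls, returning any arm if it has not stopped. This is a strategy with budget $n$ and error at most $\mathbb P(T'>n)+o(1)$. Under the prior of Corollary 2, uniformly in $n$,

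$$\mathbb P(T'>n)\ge(1-o(1))\,e^{-(1+o(1))n/N}-o(1).$$

Summing over $n\le AN$, for fixed $A$, shows that the prior mean of $T'$ is at least $(1-e^{-A}-o(1))N$. Since $A$ is arbitrary, $t\ge(1-\delta-o(1))N$.

**Upper bound.** Let $\eta\le1/4$. With probability $(1-\eta)\delta$, return a fresh arm immediately. Otherwise proceed in independent rounds $j=1,2,\dots$, with

$$n_j=\lceil(1+\eta)^j\rceil,\qquad k_j=\lceil\eta n_j\rceil,\qquad d_j=2\sqrt{\frac{\ln\big(2j^2/(\eta\delta)\big)}{k_j}} .$$

In round $j$, obtain an arm from Theorem 5 with budget $n_j$ and $w\equiv1$. Pull this arm $k_j$ more times, and pull $k_j$ fresh arms once each. Stop and return the arm if the first average exceeds the second by more than $d_j$.

*Correctness.* Suppose the arm is light, and condition on the types of the fresh arms. The difference of the averages has nonpositive mean, and it is sub-Gaussian with variance proxy $2/k_j$. It exceeds $d_j$ with probability at most $\eta\delta/(2j^2)$. Summing over $j$ and adding $(1-\eta)\delta$ shows that the strategy is $\delta$-correct on every instance.

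*Cost.* Let $j_0$ be the first round with $n_j\ge\eta^2N$. The earlier rounds cost $O(\eta)N+o(N)$ in total.

For $j\ge j_0$ we have $\ln j=O(\ln\ln n_j)$, while $n_jr/\ln\ln n_j\to\infty$ uniformly as $r\to0$. So $d_j=o(\sqrt r)$ uniformly. If the arm is heavy, the difference of the averages has mean at least $\sigma\Delta/2$ and variance at most $(2+\sigma^2\Delta^2)/k_j$. The arm is then accepted with probability $1-o(1)$.

By Theorem 5, the probability $q_j$ that round $j$ does not stop satisfies

$$q_j\le\exp\Big(-(1-\eta)\frac{c_\star n_jr}{\ln n_j}\Big)+o(1),$$

uniformly over $j\ge j_0$ and over $\mathcal I(r)$. In particular, for small $r$ we have $q_j\le1/2$ whenever $n_j\ge2N$.

Pass to a subsequence of values of $r$ along which $n_{j_0}/N\to y_0\in[\eta^2,(1+\eta)\eta^2]$. Put $y_i=(1+\eta)^iy_0$. For each fixed $i$,

$$n_{j_0+i}/N\to y_i,\qquad\limsup q_{j_0+i}\le e^{-(1-\eta)y_i}.$$

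The bound $q_j\le1/2$ provides a summable geometric bound on the later rounds, so we may pass to the limit term by term:

$$\limsup\ \frac1N\sum_{j\ge j_0}n_j\prod_{j_0\le j'<j}q_{j'}\ \le\ \sum_{i\ge0}y_i\,e^{-(1-\eta)(y_0+\dots+y_{i-1})}\ \le\ y_0+\frac{1+\eta}{1-\eta}.$$

The last step writes $y_i=(1+\eta)y_{i-1}$ and compares the sum with $\int_0^\infty e^{-(1-\eta)x}dx$.

Round $j$ costs at most $(1+2\eta)n_j+2$, and the rounds are entered with probability $1-\delta+\eta\delta$. Hence $\mathbb E[T]\le(1-\delta+O(\eta)+o(1))N$ uniformly on $\mathcal I(r)$. Replacing $\eta$ by a small multiple of it gives (ii). ∎

## E Signal Detection (Theorem 7)

Fix $\eta\in(0,1)$.

**Lower bound.** Treat the $K$ coordinates as Gaussian arms. The derivations of (6) and (7) apply without change, for both signs of $u$. The set

$$\Big\{u:\ \frac{\rho\ln K}{\sqrt K}\le|u|\le\frac\rho{\ln K}\Big\}$$

has measure $(1-o(1))\ln K$ under $du/|u|$. By (6), it contains a point $u$ with $\mathrm{eff}(u)\le(c_\star+o(1))/\ln K$.

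Put $\alpha=(1+\eta)\rho^2/(Ku^2)$. Then $\alpha\le2/\ln^2K$ and $\alpha K\ge\ln^2K$. Let each $\vartheta_i$ independently equal $u$ with probability $\alpha$, and $0$ otherwise. By Chebyshev's inequality, $\|\vartheta\|_2\ge\rho$ with probability $1-o(1)$.

The likelihood ratio of this mixture against $\vartheta=0$ is $\prod_i(1-\alpha+\alpha L_i)$, which is at least $e^Y$. Let $A$ be the event that the test accepts. The worst-case type II error is then at least $\mathbb E_0[e^Y;A]-o(1)$.

Put $P=\mathbb P_0(A)$, which tends to $1$. Apply Jensen's inequality on $A$ and on its complement, and use $\mathbb E_0e^Y\le1$. This gives

$$\mathbb E_0Y\le P\ln\frac{\mathbb E_0[e^Y;A]}P+(1-P)\ln\frac1{1-P}.$$

By (7), the left side is at least $-(1+\eta)c_\star\lambda/2-o(1)$. Hence $\liminf\mathbb E_0[e^Y;A]\ge e^{-(1+\eta)c_\star\lambda/2}$. Let $\eta\to0$.

**Upper bound.** Create a fresh arm by choosing a coordinate and a sign uniformly at random. Its pulls are new measurements of that coordinate, multiplied by the sign. Run One-Sigma Search with $w\equiv1$, $b=\rho$ and $a^2=\eta\rho^2/K$. Then $\ell\sim\ln K$ and $s_+=o(n)$. Reject if some run reaches length $\lfloor\eta n\rfloor$ within the budget.

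If $\|\vartheta\|_2\ge\rho$, then $\sum_i\min(|\vartheta_i|,\rho)^2\ge\rho^2$. The coordinates with $|\vartheta_i|<a$ contribute at most $\eta\rho^2$ to this sum. So $R\ge(1-\eta)\rho^2/(2K)$. The test rejects whenever an infinite run begins within $(1-\eta)n$ pulls. By Proposition 4, the type II error is at most

$$\exp\big(-(1-\eta)^3c_\star\lambda/2\big)+o(1).$$

If $\vartheta=0$, all runs are finite. Let $H\le n$ be the number of runs begun within the budget. Every completed run lasts at least as long as its scale, so the scales of these $H$ runs sum to at most $n+s_+$. Wald's identity gives $\mathbb E[H]\,\mathbb E[s]\le n+s_+$.

The event that a given run is begun is independent of that run. By a union bound, Markov's inequality and Lemma 10, the type I error is at most

$$\frac{\mathbb E[H]\,\mathbb E[\tau^2]}{\lfloor\eta n\rfloor^2}\le\frac{Cs_+(n+s_+)}{\lfloor\eta n\rfloor^2}\to0 .$$

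Letting $\eta$ tend to zero slowly enough with $K$ gives the required sequence of tests. ∎
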